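# Marketplace Operators Who Restock Fast Enough Can Sustain Competitive Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding et al. (2025) show that a marketplace operator can make an independent seller cut its price by holding inventory that is never sold. We ask whether the same inventory can do this job forever, given that a patient seller may give up sales to empty the operator's warehouse. We repeat their game with storable inventory and a bounded restocking rate. We assume a smooth, strictly concave monopoly profit, any mixture of intensity and proportional rationing, and an operator who can commit to a policy. The smallest warehouse that sustains a given price has a phase transition in the restocking rate. For every mixture, the critical rate is the one-shot inventory threshold of *intensity* rationing. As the discount factor $\delta$ tends to one, the warehouse has order $(1-\delta)^{-1}$ at lower rates and stays bounded at higher rates. At the critical rate it has order $(1-\delta)^{-1/3}$, unless rationing is purely by intensity. We find the constants in both growth laws. With linear demand, intensity rationing and no restocking, an operator who values sales and has a high enough cost needs no commitment: its best plan is to buy a reserve and never sell it, and keeping the reserve is a Markov perfect equilibrium.

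## 1 Introduction

A marketplace operator who dislikes a third-party seller's price can list the same product itself. In the model of Ding et al. (2025), the operator posts a price and an inventory. The seller then either matches the price or waits until the operator has sold out. Once the inventory reaches a threshold, the seller matches and the operator sells nothing. The threshold can be small. In their numerical example, about $0.35$ units hold down the price in a market that trades $5.61$.

Since those units are never sold, they are still there tomorrow. It seems that the operator could buy them once and enjoy low prices forever. But storage also changes the seller's calculation. In one period, waiting wins the leftover customers. Over many periods, it may win an undefended market for as long as the operator needs to restock.

We study this contest of endurance. The operator has a warehouse of size $B$, receives at most $s$ new units per period, and posts one price per period. We answer three questions.

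1. **How much inventory does a committed operator need to hold a price down forever?** The answer depends on how $s$ compares with $q^\dagger$, the one-shot threshold under intensity rationing. If $s>q^\dagger$, *one finite warehouse works against sellers of any patience*. If $s<q^\dagger$, the warehouse must grow in proportion to the seller's horizon $1/(1-\delta)$. This holds for smooth, strictly concave profit and every mixture of intensity and proportional rationing. At $s=q^\dagger$, any positive weight on proportional rationing makes the warehouse grow as the cube root of the horizon (Theorem 1).

2. **Would the operator really leave its stock unsold?** With linear demand, intensity rationing and no restocking, *an operator who values sales will keep a small enough reserve forever*, without commitment. If its unit cost is high, buying and keeping such a reserve is optimal (Theorem 2).

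3. **What do consumers gain in the long run?** Against a very patient seller and with a fixed warehouse, *the restocking rate limits the price cut*. For linear demand the limit is of order $\sqrt s$ (Corollary 1).

### 1.1 Related literature

**Marketplaces.** The stage game and the threshold $q^\dagger$ come from Ding et al. (2025), who build on Boyer and Moreaux (1987). They suggest giving leftover inventory a salvage value, but do not consider the seller's incentive to deplete it over time. Later work studies the timing of platform entry (Seo et al., 2026) and demand allocation to sellers who hold inventory (Caldentey and Xie, 2026). Mekonnen (2025) studies a monopolist facing a capacity-constrained public option in a static market.

**Rationing rules.** Davidson and Deneckere (1986) showed that the conclusion of Kreps and Scheinkman (1983) depends on intensity rationing. Lepore (2009) gives a condition under which it survives proportional rationing. The thresholds of Ding et al. also depend on the rule. We use the combined rules of Tasnádi (1999) and find that storage removes this dependence from the critical restocking rate.

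**Stocks as threats.** The closest dynamic models are those of Dudey (1992) and Martínez-de-Albéniz and Talluri (2011). There, firms sell fixed stocks to unit-demand buyers over a finite horizon, and a firm may concede a sale to deplete its rival. We borrow their idea that prices track the value of that depletion. Stockpiles restrain a cartel in Nichols and Zeckhauser (1977), support collusion in Rotemberg and Saloner (1989), and lower wholesale prices in Anand et al. (2008). Our seller's depletion strategy follows the rule of Hotelling (1931). To our knowledge, this literature does not identify the restocking threshold or the smallest warehouse around it.

**Prices and buffers.** Cole et al. (2010) study prices that respond to warehouse levels. Square-root and cube-root laws for buffers are known in stochastic control (Berry and Gallager, 2002; Kim and Randhawa, 2018), and our analysis near the threshold borrows the second-order scaling used there. Our game has no noise. The seller's choice between competing and waiting takes its place.

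## 2 Model

An operator $\mathtt M$ and an independent seller $\mathtt I$ sell the same good. The seller has unit cost $c_{\mathtt I}$ and pays a referral fee $\alpha\in[0,1)$, so it breaks even at the price $p_0=c_{\mathtt I}/(1-\alpha)$. Fresh demand $Q$ arrives in each period. We describe prices by their *markups* over $p_0$ and write
$$D(r)=Q(p_0+r),\qquad \Pi(r)=rD(r).$$

> **Extensive form of the game**
>
> *Parameters:* warehouse size $B$, restocking rate $s\ge0$, discount factor $\delta\in(0,1)$. The initial stock is $K_0=B$. In each period $t=0,1,\dots$:
>
> 1. $\mathtt M$ offers $q_t\le K_t$ units at a markup $\mu_t$.
> 2. $\mathtt I$ sees the offer and the history. It chooses a markup $r_t$ and sales $x_t$, which can be any amount up to its demand.
> 3. $\mathtt M$ sells $y_t$, the smaller of $q_t$ and its demand.
> 4. $\mathtt M$ restocks to a level $K_{t+1}\le\min(B,\,K_t-y_t+s)$.
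>
> The seller maximizes $\sum_t\delta^t r_tx_t$, which is its discounted profit divided by $1-\alpha$.

The cheaper player faces $Q$, and the seller counts as cheaper in a tie. The other player faces a residual demand $R$. The operator's utility is not needed until Section 4.

**Assumption 1 (Demand).** $Q:[0,\infty)\to[0,\infty)$ is nonincreasing. $\Pi$ has a global maximizer $m^\star>0$ and is $C^2$ on $[0,m^\star]$, with $\Pi''<0$ there and $\Pi'(m^\star)=0$.

Linear demand $Q(p)=(\theta-p)^+$ with $\theta>p_0$ qualifies, with $m^\star=(\theta-p_0)/2$.

**Assumption 2 (Combined rationing).** There is a $\tau\in[0,1]$ such that, when the cheaper player $j$ sells $q_j\le Q(p_j)$, the other player $i$ faces
$$R(p_i)=\Big[(1-\tau)\big(Q(p_i)-q_j\big)+\tau\,Q(p_i)\Big(1-\frac{q_j}{Q(p_j)}\Big)\Big]^+ .$$

Intensity rationing is $\tau=0$ and proportional rationing is $\tau=1$. We read $0/0$ as $0$. For every $\tau$,
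$$Q(p_i)-q_j\ \le\ R(p_i)\ \le\ Q(p_i)\big(1-q_j/Q(p_j)\big).\tag{1}$$

## 3 Best Response and Sustained Competitive Pricing

### 3.1 Preliminaries

Fix a target markup $m\in(0,m^\star)$, and let $v=\Pi(m)$.

**Definition 1.** A policy of the operator *sustains* $m$ if, under some best response, the seller sells $D(m)$ at markup $m$ in every period and the operator sells nothing. Policies may be random and may depend on the whole history. The *smallest warehouse* $B^*(s,\delta)$ is the infimum of the sizes $B$ for which some policy sustains $m$.

**Definition 2.** The *intensity threshold* is
$$q^\dagger=\max_{r>0}\frac{\Pi(r)-v}{r}.$$

This is the least $q$ with $\max_{r>0} r(D(r)-q)\le v$. The maximum in Definition 2 is attained at the unique $w^\dagger\in(m,m^\star)$ with $\Pi(w^\dagger)-w^\dagger\Pi'(w^\dagger)=v$, and $q^\dagger=\Pi'(w^\dagger)$. For linear demand, $w^\dagger=\sqrt v$ and $q^\dagger=\theta-p_0-2\sqrt v$, as in Lemma 1 of Ding et al.

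We also use
$$H(r)=\Pi(r)-sr,$$
the profit of a seller who concedes $s$ units. When $s<\Pi'(m)$, its maximizer $w\in(m,m^\star]$ solves $\Pi'(w)=s$. When $s<q^\dagger$, we have $H(m)\le v<H(w)$, so a unique $\ell\in[m,w)$ satisfies $H(\ell)=v$.

### 3.2 $\mathtt I$'s best response

For $\mu\in(0,m^\star)$, define the *display quantity* $n(\mu)$ by
$$\frac1{n(\mu)}=\frac{1-\tau}{\Pi'(\mu)}+\frac{\tau}{D(\mu)},$$
and extend it continuously to $m^\star$. It is nonincreasing and satisfies $\Pi'\le n\le D$.

**Lemma 1 (The cost of depleting the stock).**

*(a) If the operator offers $n(\mu)$ units at a markup $\mu\in(0,m^\star)$, every response has $rx\le\Pi(\mu)-\mu y$.*

*(b) Against any offer, a seller who posts $r\ge0$ and meets its demand earns $rx\ge\Pi(r)-ry$.*

The operator can therefore make each depleted unit cost the seller $\mu$, and the seller can match this bound by posting $r=\mu$. The rationing rule affects only the quantity on display.

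This suggests a policy. Let $\lambda(z)$ be the seller's gain from depleting one more unit when the warehouse is $z$ units short. The operator posts a markup close to $\lambda(z)$, which leaves the seller nothing to gain by waiting. Each delivery then costs the seller about $s\lambda$, so its net gain per period is about $H(\lambda)$. This is its profit under intensity rationing, whatever the true rule is.

### 3.3 The smallest warehouse

Set
$$A(s)=\int_\ell^w\frac{\Pi'(r)-s}{r}\,dr\quad(s<q^\dagger),\qquad \sigma^2=q^\dagger\big(n(w^\dagger)-q^\dagger\big),\qquad \gamma=-\tfrac12\Pi''(w^\dagger).$$
Only $\sigma^2$ depends on $\tau$, and it is positive exactly when $\tau>0$. Let $\xi\approx2.666$ be the first positive zero of the solution of $h''(\zeta)+\zeta h(\zeta)=0$ with $h(0)=0$ and $h'(0)=1$.

**Theorem 1 (Restocking threshold).** *Let Assumptions 1 and 2 hold.*

*(a) If $s<q^\dagger$, then for a constant $C$ independent of $s$, $\delta$ and $\tau$,*
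$$\frac{\delta A(s)}{1-\delta}\ \le\ B^*(s,\delta)\ \le\ \frac{A(s)}{1-\delta}+\frac{C}{\sqrt{1-\delta}}.$$

*(b) If $s=q^\dagger$ and $\tau>0$, then as $\delta\to1$,*
$$B^*(s,\delta)\sim\xi\left(\frac{\sigma^4}{4\gamma w^\dagger(1-\delta)}\right)^{1/3}.$$

*(c) If $s>q^\dagger$, a single policy with a finite warehouse sustains $m$ for all $\delta$. If $\tau>0$, then as $s\downarrow q^\dagger$,*
$$\sup_\delta B^*(s,\delta)\sim\frac{\pi\sigma^2}{2\sqrt{\gamma w^\dagger(s-q^\dagger)}}.$$

*(d) If $s\ge q^\dagger$ and $\tau=0$, then $B^*(s,\delta)\le q^\dagger$.*

All proofs are in Appendix A. The upper bounds use deterministic offers that depend only on the current stock. The lower bounds hold against every policy.

**Remark 1.** For linear demand, $\gamma=1$ and $A(0)=2m^\star\ln(m^\star/m)-2(m^\star-m)$. If rationing is also proportional, then $\sigma^2=q^\dagger\sqrt v$.

Consider the example of Ding et al., with $\theta=10$, $\alpha=0.2$, $c_{\mathtt I}=1$ and target price $4.39$. Here $q^\dagger\approx0.356$ and $A(0)\approx0.432$. With $\delta=0.99$ and no restocking, the operator needs more than $42$ units, about $120$ times the one-shot inventory. Under proportional rationing the one-shot threshold is $0.447$, yet any restocking rate above $0.356$ works with a bounded warehouse.

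## 4 When Should the Marketplace Operator Keep a Permanent Reserve?

Theorem 1 lets the operator commit. Without commitment, it may be tempted to sell stock that it has already paid for. In this section demand is linear, $\tau=0$ and $s=0$.

The operator discounts by $\delta$. As in Ding et al., its utility from a period's sales is
$$u=(p_{\mathtt M}+k)\,y+(\alpha p_{\mathtt I}+k)\,x,$$
where $k\ge0$ measures customer experience. We assume $k_0:=\alpha p_0+k>0$.

We first find exactly what a stock $K$ can achieve. Define
$$V(K)=\max_{b\ge0}\Big\{\sum_{t\ge0}\delta^t\,\Pi\big(\min(b\delta^{-t},m^\star)\big)-bK\Big\}.\tag{2}$$
The objective is concave. It is maximized at the unique $b(K)\in(0,m^\star]$ solving $\sum_t\Pi'(\min(b\delta^{-t},m^\star))=K$. Define $\bar m(K)\in(0,m^\star]$ by $\Pi(\bar m(K))=(1-\delta)V(K)$. The *reserve offer* consists of $\Pi'(b(K))$ units at markup $\bar m(K)$.

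**Lemma 2 (The seller's value).** *Let the stock be $K$.*

*(a) Against any offer, some response has $rx+\delta V(K-y)\ge V(K)$.*

*(b) Against the reserve offer, every response has $rx+\delta V(K-y)\le V(K)$. Matching the price and serving all demand gives equality.*

*(c) $\delta\, b(K)\le\bar m(K)\le b(K)$.*

Thus $\bar m(K)$ is the lowest markup that $K$ sustains. For $r\in(0,m^\star)$, let
$$\nu(r)=\frac{k_0}{2(m^\star-r)}-\alpha,\qquad S(r)=\frac{k_0D(r)^2}{2(m^\star-r)}.$$
Both functions increase to infinity as $r\to m^\star$. Hence the condition
$$S(\bar m(K))\ge(\theta+k)^2/4\tag{3}$$
holds for all small $K>0$, and it remains true when $K$ falls.

**Theorem 2 (Equilibrium).** *Let demand be linear, with $\tau=0$, $s=0$, $k_0>0$ and any $\delta\in(0,1)$.*

*(a) Suppose the initial stock $K$ satisfies (3). There is a Markov perfect equilibrium in which the operator always makes the reserve offer, the seller serves all demand at markup $\bar m(K)$, and no stock is ever sold. The operator could not do better with commitment.*

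*(b) Suppose the operator first buys its stock at unit cost $c_{\mathtt M}>0$. There is a unique $K^\circ>0$ with $\nu(\bar m(K^\circ))\,b(K^\circ)=c_{\mathtt M}$, and it satisfies (3) for all large $c_{\mathtt M}$. Whenever it satisfies (3), buying $K^\circ$ and playing this equilibrium is optimal among all purchases and policies. The resulting markup $m^\circ$ obeys*
$$\delta c_{\mathtt M}\le m^\circ\nu(m^\circ)\le c_{\mathtt M}.$$

**Remark 2.** As $\delta\to1$, $m^\circ$ tends to the root in $(0,m^\star)$ of $k_0r=2(m^\star-r)(c_{\mathtt M}+\alpha r)$. With the parameters of Remark 1 and $k=2$, condition (3) holds in this limit when $c_{\mathtt M}$ exceeds about $3.93$. At $c_{\mathtt M}=5$, one purchase lowers the price permanently from $5.625$ to about $4.91$.

## 5 Implications for Consumers

At a sustained markup $m$, every customer willing to pay is served at one price. With linear demand, consumer surplus per period is therefore $D(m)^2/2$ under every rationing rule. Theorem 1 tells us how far it can be raised against a very patient seller.

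**Corollary 1 (Long-run price cuts).** *Let demand be linear, $\tau\in[0,1]$ and $0\le s<2m^\star$. Put $\Delta(s)=\sqrt{s(m^\star-s/4)}$. If $m^\star-m<\Delta(s)$, one finite warehouse sustains $m$ for every $\delta$. If $m^\star-m>\Delta(s)$, every fixed warehouse fails once $\delta$ is close enough to one.*

A slow supply line thus supports a price cut, and a gain in consumer surplus, of order $\sqrt s$. No deliveries are needed unless the seller deviates.

## 6 Robustness of the Threshold

### 6.1 Other rationing rules

The operator does not need to know the rationing rule.

**Proposition 1.** *Replace Assumption 2 by any residual demands satisfying (1), possibly varying over time. Then Theorem 1(a) and the first sentence of Theorem 1(c) still hold, and $B^*(q^\dagger,\delta)=O((1-\delta)^{-1/3})$. The policies do not depend on the rule.*

### 6.2 Fixed prices

The operator does need to adjust its price. Let $q^{\rm prop}=D(m)\big(1-v/\Pi(m^\star)\big)$ be the one-shot threshold under proportional rationing. It exceeds $q^\dagger=D(w^\dagger)\big(1-v/\Pi(w^\dagger)\big)$.

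**Proposition 2.** *If $\tau=1$ and the operator always posts the markup $m$, then sustaining $m$ requires $B\ge(q^{\rm prop}-s)/(1-\delta)$.*

For $q^\dagger<s<q^{\rm prop}$, an operator who defends the target price at every stock level needs an unbounded warehouse. One who lets the price rise as the stock falls needs only a bounded one.

## 7 Conclusion

Unsold inventory can hold a price down indefinitely, but the amount required depends on how fast it can be replaced. The one-shot intensity threshold reappears as a critical rate of supply, and it keeps that role for all rules between intensity and proportional rationing.

**Future directions.** *(1) Commitment.* We remove it only in the setting of Theorem 2. Equilibria with costly restocking remain open. *(2) Cheap inventory.* When (3) fails, we do not determine how much stock the operator should sell, or when. *(3) Random demand.* Noise would deplete the warehouse alongside the seller and may change the behavior at the threshold.

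## A Proofs

Write $\rho=1-\delta$ and $d=D(m)$. The *shortfall* is $z=B-K$, and $z'$ denotes its value in the next period. For $\mu\in[m,m^\star]$ we have $n(\mu)\le d$, so $s(n(\mu)-s)^+\le d^2/4$. The upper bound in (1) gives, in every period,
$$\frac{x}{D(r)}+\frac{y}{D(\mu)}\le1.\tag{4}$$

### A.1 Best response proofs

**Proof of Lemma 1.** (a) The case $r\le0$ is immediate, since $y\le D(\mu)$. If $0<r\le\mu$, then (4) gives
$$rx\le\Pi(r)\big(1-y/D(\mu)\big)\le\Pi(\mu)-\mu y.$$
These two cases hold whatever quantity is offered.

If $r>\mu$, then $y=n:=n(\mu)$ and $rx\le f(r)^+$, where
$$f(r)=\Pi(r)\big(1-\tau n/D(\mu)\big)-(1-\tau)nr.$$
This function is concave on $[0,m^\star]$ and is at most $f(m^\star)$ beyond $m^\star$. The definition of $n$ gives $f'(\mu)=0$. So the maximum of $f$ is $f(\mu)=\Pi(\mu)-\mu n\ge0$.

(b) The lower bound in (1) gives $x\ge D(r)-y$. ∎

### A.2 Warehouse proofs

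We use one construction for both players. Let $\lambda:\mathbb R\to[m,m^\star]$ be nondecreasing and Lipschitz, and put $\Phi(z)=\int_0^z\lambda$. At shortfall $z$, set $a=z-s$. The *chord markup* is the solution $\mu\in[m,m^\star]$ of
$$\mu=\int_0^1\lambda\big(a+t\,n(\mu)\big)\,dt.$$
The right side is continuous and nonincreasing in $\mu$, so there is exactly one solution. It is nondecreasing in $z$ and lies in $\lambda([a,a+d])$.

Write $n=n(\mu)$ and $G(y)=\Phi(a)+\mu y-\Phi(a+y)$. Since $\mu$ is the slope of the chord of the convex function $\Phi$ over $[a,a+n]$, we have $G\ge0$ on $[0,n]$ and $G\le0$ on $[n,\infty)$. If $\Lambda_-\le\lambda'\le\Lambda_+$ almost everywhere on $[a,a+n]$, comparison with quadratics gives
$$\tfrac12\Lambda_-\,y(n-y)\le G(y)\le\tfrac12\Lambda_+\,y(n-y),\qquad 0\le y\le n.\tag{5}$$
By the definitions of $G$ and $H$,
$$\Pi(\mu)+\Phi(a)=H(\mu)+\Phi(z)+G(s).\tag{6}$$

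**Lemma 3 (Verification).** *Suppose $\lambda=m$ on $(-\infty,d]$ and $\lambda=m^\star$ on $[L,\infty)$. Let $\Lambda(a)$ be the Lipschitz constant of $\lambda$ on the window $[a,a+d]$. Suppose that for all $a\ge0$ and all $\mu\in\lambda([a,a+d])$,*
$$H(\mu)+\tfrac12\Lambda(a)\,s\,(n(\mu)-s)^+\le v+\rho\,\Phi(a).\tag{7}$$
*Then a warehouse of size $B=L+s+d$ sustains $m$.*

**Proof.** The operator posts the chord markup $\mu$. It offers $n(\mu)$ units if $\mu<m^\star$ and nothing otherwise. The offer is feasible, because $\mu<m^\star$ implies $a<L$ and hence $K>d$. The operator restocks as much as possible, so $z'=(a+y)^+$.

Every response has $0\le y\le n(\mu)$ and $rx\le\Pi(\mu)-\mu y$. This is Lemma 1(a) when $\mu<m^\star$ and is immediate when $\mu=m^\star$. We claim that
$$rx-v+\delta\Phi(z')\le\Phi(z).\tag{8}$$

If $a<0$, then $\mu=m$ and $z'\le y\le d$. So $\Phi(z')\le my$, and the left side is at most $0\le\Phi(z)$.

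If $a\ge0$, then $G(y)\ge0$ and (6) give
$$rx+\Phi(z')\le\Pi(\mu)+\Phi(a)=H(\mu)+\Phi(z)+G(s).$$
By the bounds on $G$ and (7), $H(\mu)+G(s)\le v+\rho\Phi(a)\le v+\rho\Phi(z')$. This proves (8).

Multiply (8) by $\delta^t$ and sum. Since $\Phi(0)=0$ and $\Phi$ is bounded on $[0,B]$, the seller earns at most $v/\rho$. Selling $D(m)$ at markup $m$ keeps $z=0$ and earns exactly $v/\rho$. ∎

**Proof of Theorem 1(a).** *Lower bound.* Let the seller post $r_t=\min(\ell\delta^{-t},w)$ and meet its demand. Along every play, the partial sums of $y_t-s$ are at most $B$. The weights $\delta^tr_t$ are nonincreasing, start at $\ell$ and tend to $0$. Summation by parts therefore gives $\sum_t\delta^tr_t(y_t-s)\le\ell B$.

By Lemma 1(b), the seller earns at least $\sum_t\delta^tH(r_t)-\ell B$. If $m$ is sustained, this is at most $v/\rho=H(\ell)/\rho$. Hence
$$\ell B\ge\sum_t\delta^t\big(H(r_t)-H(\ell)\big)=\int_\ell^wH'(r)\sum_{t:\,r_t>r}\delta^t\,dr.$$
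For $r\in(\ell,w)$, the first $t$ with $r_t>r$ has $\delta^t\ge\delta\ell/r$. The inner sum is thus at least $\delta\ell/(\rho r)$, and $B\ge\delta A(s)/\rho$.

*Upper bound.* Put $z_0=d+2d^2/(m\sqrt\rho)$. Let $\lambda$ be the inverse of
$$r\mapsto z_0+\frac{r-m}{\sqrt\rho}+\frac1\rho\int_m^r\frac{H'(t)}{t}\,\mathbf 1_{[\ell,w]}(t)\,dt,\qquad r\in[m,m^\star],$$
extended by constants. Then $\lambda'\le\sqrt\rho$ and $L=z_0+(m^\star-m)/\sqrt\rho+A(s)/\rho$.

If $a+d\le z_0$, condition (7) follows from $H(m)\le v$. Otherwise, a change of variables gives
$$\rho\Phi(a)\ge\rho m(z_0-d)+\int_m^{\lambda(a)}H'\,\mathbf 1_{[\ell,w]}\ \ge\ 2d^2\sqrt\rho+H(\lambda(a))-v.$$
Since $H'\le d$ on $[m,m^\star]$, the left side of (7) is at most $H(\lambda(a))+d^2\sqrt\rho+d^2\sqrt\rho/8$. So (7) holds. As $s\le d$, Lemma 3 gives the bound with $C=3d+2d^2/m+m^\star$. ∎

**Proof of Theorem 1(d) and the first sentence of (c).** For (d), take $B=q^\dagger$, offer the whole stock at markup $m$, and refill in every period. By Definition 2, the seller never earns more than $v$ in a period.

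For (c), let $\varepsilon=v-\max_{[m,m^\star]}H$, which is positive when $s>q^\dagger$. Let $\lambda$ rise from $m$ to $m^\star$ with slope $8\varepsilon/d^2$, starting at $z=d$. Then (7) holds for every $\delta$. ∎

**Proof of Theorem 1(b) and the rest of (c).** Let $\tau>0$ and keep the notation $\varepsilon=v-H(w)$. We treat both limits together, using a small parameter $\eta$ and a function $F$.

- In (b), $\varepsilon=0$. Put $\eta=\rho^{1/3}$ and $F(\zeta)=w^\dagger\zeta$.
- In (c), $w\to w^\dagger$, and the envelope theorem gives $\varepsilon\sim w^\dagger(s-q^\dagger)$. Put $\eta=\sqrt\varepsilon$ and $F(\zeta)=1$.

Let $h$ solve $h''+4\gamma\sigma^{-4}Fh=0$ with $h(0)=0$ and $h'(0)=1$, and let $Z$ be its first positive zero. Then $Z=\xi(\sigma^4/(4\gamma w^\dagger))^{1/3}$ in (b), and $Z=\pi\sigma^2/(2\sqrt\gamma)$ in (c). Both claims say that the required size is asymptotic to $Z/\eta$.

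On $(0,Z)$, the function $\psi=-\sigma^2h'/(2\gamma h)$ increases from $-\infty$ to $\infty$ and satisfies
$$\tfrac12\sigma^2\psi'=\gamma\psi^2+F>0.\tag{9}$$
Suppose $\mu=w+\eta\psi(\zeta)+O(\eta^2)$, with $\zeta$ in a compact subset of $(0,Z)$. Then, uniformly as $\eta\to0$,
$$v-H(\mu)=\varepsilon+\eta^2\big(\gamma\psi(\zeta)^2+o(1)\big),\qquad s\,(n(\mu)-s)=\sigma^2+o(1).\tag{10}$$

*Upper bound.* Let $\gamma_0=\min_{[m,m^\star]}(-\Pi''/2)$ and
$$\kappa=\min\Big\{\frac1{2dm^\star},\ \frac{2\gamma_0}{d^2},\ \frac{\gamma}{4\sigma^2}\Big\}.$$
Fix $\beta\in(\frac12,1)$ and $N>0$. Define $\zeta_1<\zeta_2$ by $\psi(\zeta_1)=-N$ and $\psi(\zeta_2)=N$. For small $\eta$, build a continuous $\lambda$ from four consecutive pieces:

1. $\lambda=m$ up to $z=d+w\zeta_1/(m\eta)$.
2. $\lambda'=\kappa(\lambda-w)^2$ until $\lambda=w-\eta N$, reached at a point $z_1$.
3. $\lambda(z)=w+\eta\psi(\zeta)$ with $\zeta=\zeta_1+\beta\eta(z-z_1)$, until $\zeta=\zeta_2$.
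4. $\lambda'=\kappa(\lambda-w)^2$ until $\lambda=m^\star$, after which $\lambda$ is constant.

Outside piece 3, the function $1/|\lambda-w|$ is locally $\kappa$-Lipschitz and is at least $1/m^\star\ge2\kappa d$. Hence $|\lambda-w|$ varies by at most a factor of two on any interval of length at most $d$ that avoids the interior of piece 3. We now check (7).

*Case 1: the window misses piece 3.* Then $\Lambda(a)\le4\kappa(\mu-w)^2$. The second term in (7) is at most $\kappa d^2(\mu-w)^2/2\le\gamma_0(\mu-w)^2\le v-H(\mu)$.

*Case 2: the window contains a point of piece 3, with parameter $\zeta$.* Any part of the window outside piece 3 adjoins an endpoint with parameter $\zeta_i=\zeta+O(\eta)$. On that part, (9) and the choice of $\kappa$ give $\lambda'\le4\kappa\eta^2N^2\le\beta\eta^2\psi'(\zeta_i)$. Therefore
$$\Lambda(a)\le\eta^2\big(\beta\psi'(\zeta)+o(1)\big),\qquad\mu=w+\eta\psi(\zeta)+O(\eta^2).$$
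Integrating $\lambda$ over piece 1 and the relevant part of piece 3 gives $\Phi(a)\ge w\zeta/\eta-O(1)$. In (b), it follows that $\varepsilon+\rho\Phi(a)\ge\eta^2(F(\zeta)-o(1))$. In (c), the same inequality holds for every $\delta$, because $\Phi(a)\ge0$. By (9) and (10), the right side of (7) exceeds the left by at least
$$\eta^2\big(\tfrac12(1-\beta)\sigma^2\psi'(\zeta)-o(1)\big).$$
For small $\eta$ this is positive, uniformly on $[\zeta_1,\zeta_2]$.

Pieces 2 and 4 each take length at most $1/(\kappa N\eta)$ to reach their end values. Piece 3 has length at most $Z/(\beta\eta)$. Lemma 3 therefore gives a sustaining warehouse with
$$\eta B\le\frac{w\zeta_1}{m}+\frac{2}{\kappa N}+\frac Z\beta+o(1).$$
Let $\eta\to0$, then $N\to\infty$ and $\beta\to1$. Since $\zeta_1\to0$, the bound tends to $Z$.

*Lower bound.* In (c), take $\rho=\eta^4$, which suffices to bound the supremum over $\delta$ from below. Fix $Z_0\in(0,Z)$ and suppose $B\le Z_0/\eta$. We show that for small $\eta$ the seller can earn more than $v/\rho$ against every policy.

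Choose $\beta>1$ and $\zeta_1>0$ with $\zeta_1+\beta Z_0<Z$. Take a compact interval $J\subset(0,Z)$ whose interior contains $[\zeta_1,\zeta_1+\beta Z_0]$. Set $\lambda(z)=w+\eta\psi(\zeta)$, where $\zeta$ is the point of $J$ nearest to $\zeta_1+\beta\eta z$. For small $\eta$, $\lambda$ takes values in $[m,m^\star]$, and $\lambda'=O(\eta^2)$.

At shortfall $z\in[0,B]$, let $\mu_0$ be the chord markup and $n_0=n(\mu_0)$. We claim that against any offer $(\mu,q)$, some response has
$$rx+\Phi(a+y)\ge\Pi(\mu_0)+\Phi(a)-O(\eta^4).\tag{11}$$

If $\mu\ge\mu_0$, the seller sells $D(\mu_0)$ at markup $\mu_0$, and (11) holds.

If $\mu<\mu_0$, every markup $r\ge\mu_0$ leads to $y=\min(q,D(\mu))$. Since $D(\mu)\ge D(\mu_0)$, meeting demand at such an $r$ earns at least
$$f(r)=\Pi(r)\big(1-\tau y/D(\mu_0)\big)-(1-\tau)yr.$$
Note that $f(\mu_0)+\Phi(a+y)=\Pi(\mu_0)+\Phi(a)-G(y)$. If $y\ge n_0$, then $G(y)\le0$, and $r=\mu_0$ gives (11).

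Otherwise let $e=n_0-y>0$. By (5), $G(y)\le C_1\eta^2e$ for a constant $C_1$. Also $f'(\mu_0)=\Pi'(\mu_0)e/n_0$, and $f''\ge-C_2$ on $[0,m^\star]$, where $C_2=\max_{[0,m^\star]}|\Pi''|$. Take $r=\mu_0+f'(\mu_0)/C_2$. This is at most $m^\star$, because $\Pi'(\mu_0)\le C_2(m^\star-\mu_0)$. Then
$$f(r)-f(\mu_0)\ge\frac{f'(\mu_0)^2}{2C_2}\ge C_3e^2$$
for a constant $C_3>0$, since $\Pi'(\mu_0)\to q^\dagger>0$. Finally, $C_3e^2-C_1\eta^2e\ge-C_1^2\eta^4/(4C_3)$. This proves (11), uniformly in the shortfall and the offer.

However the operator restocks, $z'\ge a+y$. So $\delta\Phi(z')\ge\Phi(a+y)-\rho\Phi(a+y)$. Since $z\le\zeta/\eta$ and $y\le Q(0)$, we have $\Phi(a+y)\le w\zeta/\eta+O(1)$. In both limits, therefore,
$$\varepsilon+\rho\Phi(a+y)\le\eta^2\big(F(\zeta)+o(1)\big).$$
By (5) and (10), $G(s)=\eta^2\big(\frac12\beta\sigma^2\psi'(\zeta)+o(1)\big)$. Combining these estimates with (6), (9), (10) and (11) yields
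$$rx-v+\delta\Phi(z')-\Phi(z)\ge\eta^2\big(\tfrac12(\beta-1)\sigma^2\psi'(\zeta)-o(1)\big).$$
For small $\eta$, the right side has a positive lower bound independent of $z$ and the offer. Multiplying by $\delta^t$ and summing shows that the seller earns more than $v/\rho$ along every play. So $m$ is not sustained. Letting $Z_0\uparrow Z$ completes the proof. ∎

### A.3 Equilibrium proofs

**Proof of Lemma 2.** By (2), $V$ is convex, with subgradient $-b(K)$ at $K$. Write $b=b(K)$, $q=\Pi'(b)$ and $r_t=\min(b\delta^{-t},m^\star)$. We have $K=\sum_t\Pi'(r_t)$, and $\delta^tr_t=b$ whenever $\Pi'(r_t)\ne0$. Hence
$$V(K)=\sum_t\delta^t\big(\Pi(r_t)-r_t\Pi'(r_t)\big)\in\big(0,\Pi(m^\star)/\rho\big].$$
Since $b(K-q)=r_1$, this gives
$$V(K)=\Pi(b)-bq+\delta V(K-q).\tag{12}$$

(a) Let the seller post $b$ and meet its demand, so that $rx\ge\Pi(b)-by$. Use the candidate $b/\delta$ in (2) at stock $K-y$. This gives $\delta V(K-y)\ge V(K)-\Pi(b)+by$. Add the two inequalities.

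(c) The candidate $\delta b$ in (2) gives $V(K)\ge\Pi(\delta b)+\delta V(K)$, so $\bar m\ge\delta b$. The subgradient inequality at $K-q$ gives $\delta V(K-q)\le\delta V(K)+bq$. With (12), this yields $\rho V(K)\le\Pi(b)$, so $\bar m\le b$.

(b) By (c), $q\le D(b)\le D(\bar m)$. If $r>\bar m$, then $y=q$ and $rx\le\max_{r\ge0}(\Pi(r)-rq)=\Pi(b)-bq$. The claim follows from (12).

If $r\le\bar m$, the proof of Lemma 1(a) bounds the seller's objective by $\Pi(\bar m)-\bar my+\delta V(K-y)$, with $y\in[0,q]$. This bound is convex in $y$. It equals $V(K)$ at $y=0$, where matching attains it. At $y=q$ it is at most $V(K)$, by (12). ∎

**Proof of Theorem 2.** Fix $K$ satisfying (3). Abbreviate $\bar m=\bar m(K)$, $\nu=\nu(\bar m)$ and $S=S(\bar m)$. Consider the function
$$(\alpha p_{\mathtt I}+k+\nu r)\,D(r)=\big((\alpha+\nu)r+k_0\big)(2m^\star-r)^+ .$$
Its maximum is $S$, attained at $r=\bar m$. By (3), we also have $(p+k)Q(p)\le(\theta+k)^2/4\le S$ for all $p\ge0$. Comparing the two facts at $p=p_0+\bar m$ shows that $\nu\ge0$.

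By (4), every outcome of a period satisfies
$$u+\nu\,rx\le S\Big(\frac y{D(\mu)}+\frac x{D(r)}\Big)\le S.$$
Equality holds when the seller serves all demand at $\bar m$. Now take any play from any stock $K'$ in which the seller earns at least $V(K')$. The operator's discounted utility is at most
$$S/\rho-\nu V(K').\tag{13}$$
When $K'=K$, permanent matching at $\bar m$ attains this bound.

(a) Let the operator make the reserve offer at every stock level. Let the seller maximize $rx+\delta V(K_t-y)$, and let it match and serve all demand when it faces the reserve offer. A maximizer always exists. Indeed, under intensity rationing $y$ is continuous in the response, and markups above $\max(\mu,2m^\star)$ are redundant, so the responses form a compact set.

By Lemma 2(b), these strategies give the seller the value $V$. The one-shot deviation principle shows that its strategy is optimal in every subgame.

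By Lemma 2(a), this strategy earns at least $V(K)$ against every policy, and hence so does any best response. By (13), the operator gains neither from a deviation nor from commitment. The same argument applies at every smaller positive stock, since (3) continues to hold there. At zero stock the operator cannot affect the outcome.

(b) The functions $b(K)$ and $\bar m(K)$ are continuous and strictly decrease from $m^\star$ to $0$. So $\nu(\bar m(K))b(K)$ tends to $\infty$ as $K\to0$, tends to $0$ as $K\to\infty$, and strictly decreases while it is positive. This gives a unique $K^\circ$. As $c_{\mathtt M}\to\infty$ we have $K^\circ\to0$, so (3) eventually holds.

Apply (13) with $K=K^\circ$. Any purchase $K'$ and any policy yield at most
$$S/\rho-\nu V(K')-c_{\mathtt M}K'.$$
This is concave in $K'$, with supergradient $\nu b(K^\circ)-c_{\mathtt M}=0$ at $K^\circ$. It is therefore maximized at $K^\circ$, where the equilibrium attains it. Multiplying Lemma 2(c) by $\nu$ gives the bounds on $m^\circ\nu(m^\circ)$. ∎

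### A.4 Auxiliary results proofs

**Proof of Corollary 1.** With linear demand, $v=(m^\star)^2-(m^\star-m)^2$ and $q^\dagger=2m^\star-2\sqrt v$. So $s-q^\dagger$ has the same sign as $\Delta(s)-(m^\star-m)$. Apply parts (c) and (a) of Theorem 1. ∎

**Proof of Proposition 1.** The lower bound in Theorem 1(a) uses rationing only through Lemma 1(b), which follows from (1). For the upper bounds, use the policies built for $\tau=1$, which display $n(\mu)=D(\mu)$. Under (1), a seller who prices above such an offer sells nothing, and (4) covers every other response. So Lemma 1(a), and with it Lemma 3, still holds. ∎

**Proof of Proposition 2.** A seller who always posts $m^\star$ earns $\Pi(m^\star)(1-y_t/d)$ in period $t$. Summation by parts gives $\sum_t\delta^ty_t\le B+s/\rho$. Sustaining $m$ therefore requires $\Pi(m^\star)\big(1-(\rho B+s)/d\big)\le v$, which is the claim. ∎
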